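# Community Detection in Partial Correlation Network Models with Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the partial correlation network model of Brownlees, Guðmundsson and Lugosi, a latent block model determines the concentration matrix of $n$ series, and its communities can be detected from $T\gg n$ Gaussian observations. We ask how many observations are needed when each series is only known to have $r>2$ bounded moments. For a fixed number of communities and expected degrees of a common order $d\gg\log n$, we construct a distribution under which no procedure improves on the trivial guess if
$$T\ll\min\{d^2,\ d\sqrt n,\ n^{r/(r-2)}\}.$$
For $r\ge6$ this bound is sharp up to a factor $\log n$. The middle term is attained by clustering squared covariances, which succeeds even when the sample covariance matrix converges to a multiple of the identity.

**Keywords:** Partial Correlation Networks, Community Detection, Heavy Tails, Minimax Lower Bounds

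**JEL:** C14, C38, C55

## 1 Introduction

Large panels of economic series often split into groups of closely related variables. Brownlees, Guðmundsson and Lugosi (2016), hereafter BGL, model this by building the concentration matrix from the Laplacian of an unobserved stochastic block model. Their Blockbuster algorithm clusters the leading eigenvectors of the sample covariance matrix. It is consistent for Gaussian data when $T\gg n$, where $n$ is the number of series and $T$ the number of observations.

Economic data are seldom Gaussian, and BGL remark that heavy tails can be accommodated if $T\gg n\log n$. The result behind that remark, Corollary 5.52 of Vershynin (2010), requires an almost sure bound on the norm of the observations. A more familiar assumption in econometrics is that every series has $r$ bounded moments. This paper studies how much of the theory survives under that assumption. Throughout, observations are independent given the graph, the number of communities is fixed, and all expected degrees have the same order $d\gg\log n$.

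Our first result is a lower bound. For every $r>2$, community detection is impossible in the worst case when $T$ is of smaller order than
$$T^*=\min\{d^2,\ d\sqrt n,\ n^{r/(r-2)}\}.\tag{1}$$
Thus, if $d=n^b$ with $b>1/2$, no finite number of moments allows a sample size of order $n\log n$, whatever the algorithm. The hard distribution is a mixture of two Gaussians with exactly the covariance matrix that the model prescribes. The low-rank signal on which Blockbuster relies is carried by an event too rare to be observed.

Our second result is that, for $r\ge6$, consistent detection is possible once $T\gg T^*\log n$. The last term of (1) is the time it takes to see the rare event, and it turns out that one need not wait that long. The model has two sources of randomness, the graph and the sample. The rare event hides the expectation of the graph, but the variance of its fluctuations still follows the block structure. Spectral clustering of an estimate of the entrywise square of the covariance matrix recovers that structure from $T\gg d\sqrt n\log n$ observations when $d\ll n$.

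Three lines of work are close to ours. The first detects communities without observing edges; see Berthet, Rigollet and Srivastava (2019), Bunea *et al.* (2020) and Schaub, Segarra and Tsitsiklis (2020). Chevallier and Ost (2024) show that a sample size of order $n$ is optimal, up to logarithms, for binary chains on a dense random graph. These results concern bounded or light-tailed data. The second line estimates covariance matrices under heavy tails. Srivastava and Vershynin (2013), Tikhomirov (2018) and Mendelson and Zhivotovskiy (2020) obtain linear or nearly linear sample sizes, but they impose moment conditions on all linear combinations of the series. The third transforms a matrix entrywise before analysing it, as in Zhang and Horvath (2005) and Perry *et al.* (2018). We know of no earlier lower bound for the BGL model under moment conditions, nor of an earlier procedure attaining the rate $d\sqrt n$ in it.

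Section 2 contains the model, the algorithms and the main results. Section 3 strengthens the lower bound when $r<4$, and Section 4 concludes. Proofs are in Appendix A and the standard results they use are in Appendix B.

## 2 Methodology

### 2.1 A Partial Correlation Network Model with Heavy Tails

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. The matrix $\operatorname{off}(M)$ is $M$ with its diagonal set to zero. Limits are taken as $n\to\infty$, and $x\ll y$ means $x/y\to0$.

Fix $k\ge2$, a probability vector $\pi$ with $k$ positive entries, a $k\times k$ positive definite matrix $B$ with non-negative entries, and constants $\kappa\ge1$ and $\phi>0$.

**Definition 1.** *The labels $z_1,\dots,z_n$ are i.i.d. with law $\pi$, and $Z$ is the $n\times k$ membership matrix. Let $\Theta$ be a deterministic diagonal matrix with diagonal entries in $[1/\kappa,\kappa]$, and put $\mathcal A=\rho_n\Theta ZBZ'\Theta$. Given the labels, the graph $\mathcal G$ joins each pair $i<j$ independently with probability $\mathcal A_{ij}\le1$. We set $d=n\rho_n$ and assume $d\gg\log n$.*

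This is the degree-corrected model of BGL with bounded weights and random labels. Our upper bounds hold equally for fixed labels with communities of linear size.

Let $A$ be the adjacency matrix, $D=\operatorname{diag}(d_1,\dots,d_n)$ the degree matrix, and $W=D^{-1/2}AD^{-1/2}$, with zero rows at isolated vertices. The concentration matrix of BGL is $\sigma^{-2}(I+\phi(I-W))$. We choose units so that $\sigma^2=1+\phi$. The covariance matrix is then
$$\Sigma=(I-\alpha W)^{-1}=\sum_{p\ge0}\alpha^pW^p,\qquad\alpha=\frac{\phi}{1+\phi}.\tag{2}$$
In particular, $1\le\Sigma_{ii}\le\|\Sigma\|\le1+\phi$.

Fix $r>2$ and $m>m_r$, where $m_r$ is the $r$-th absolute moment of a standard normal variable.

**Definition 2.** *A sampling scheme in $\mathcal P(r,m)$ assigns to each $(z,\mathcal G)$ the law of a vector $Y\in\mathbb R^n$ with mean zero, covariance matrix $\Sigma$, and*
$$\mathbb E|Y_i|^r\le m\,\Sigma_{ii}^{r/2},\qquad i=1,\dots,n.$$
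*Given $(z,\mathcal G)$, the observations $Y^{(1)},\dots,Y^{(T)}$ are i.i.d. copies of $Y$.*

The loss $\ell(\hat z)$ of an estimator is the fraction of incorrect labels, minimised over relabellings of the communities. An estimator is *consistent* if $\ell(\hat z)\to0$ in probability, uniformly over $\mathcal P(r,m)$. Placing all series in one community gives loss $1-\max_s\pi_s+o_P(1)$. The letters $c,C$ denote positive constants that depend only on the fixed parameters.

### 2.2 The Algorithms

All our procedures end with the clustering step of BGL. As they do, we assume that the $k$-means problem is solved exactly.

**Algorithm 1 (Spectral step).**

INPUT: A symmetric matrix $\widehat H$ and the number of communities $k$.

1. Collect the eigenvectors of the $k$ largest eigenvalues of $\widehat H$ in an $n\times k$ matrix $\widehat U$.
2. Scale the non-zero rows of $\widehat U$ to unit length.

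OUTPUT: The $k$-means partition of these rows.

Blockbuster takes $\widehat H$ to be $\widehat\Sigma=T^{-1}\sum_tY^{(t)}Y^{(t)\prime}$. Our alternative estimates the squared off-diagonal covariances. Let $\psi_b$ clip each coordinate of a vector to $[-b,b]$.

**Algorithm 2 (Clustering squared covariances).**

INPUT: The sample and $k$, and also $d$ for version (a).

(a) *Thresholded version.* Put $b=(T/\log n)^{1/4}$, $X_t=\psi_b(Y^{(t)})$ and $\widehat\Psi=T^{-1}\sum_tX_tX_t'$. Obtain $S$ from $\operatorname{off}(\widehat\Psi)$ by setting to zero all entries of absolute value at most $t_0=(\log n/(Td^2))^{1/4}$. Let $\widehat H=S\circ S$.

(b) *Split version.* Put $h=\lfloor T/2\rfloor$, $b=n^{1/4}$ and $\Lambda=h\sqrt n/\log n$. Let $X_t=\psi_b(Y^{(t)})$ if $\|\psi_b(Y^{(t)})\|_4^4\le\Lambda$, and $X_t=0$ otherwise. Let $\widehat\Psi_1$ and $\widehat\Psi_2$ be the averages of $X_tX_t'$ over two disjoint sets of $h$ observations. Let $\widehat H=\operatorname{off}(\widehat\Psi_1\circ\widehat\Psi_2)$.

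OUTPUT: The result of Algorithm 1 applied to $\widehat H$.

### 2.3 Theory

All statements refer to the model of Definitions 1 and 2.

**Theorem 1 (Lower Bound).** *Let $r>2$ and $T\ll T^*$. There is a scheme in $\mathcal P(r,m)$, whose laws are mixtures of at most two centred Gaussians, under which every estimator satisfies*
$$\ell(\hat z)\ge1-\max_s\pi_s-o_P(1).\tag{3}$$
*This includes randomised estimators that know the scheme and all the parameters.*

**Theorem 2 (Upper Bounds).**

(i) *If $r>2$ and $T\gg n^{r/(r-2)}$, then Blockbuster is consistent.*

(ii) *If $r\ge4$, $d\ll n$ and $T\gg d^2\log n$, then Algorithm 2(a) is consistent.*

(iii) *If $r\ge6$, $d\ll n$ and $d\sqrt n\log n\ll T\le n^2$, then Algorithm 2(b) is consistent, and uniformly over $\mathcal P(r,m)$*
$$\ell(\hat z)=O_P\left(\frac{d\sqrt n\log n}{T}+\frac{\log n}{d}+\frac dn\right).$$

**Corollary 1.** *Let $r\ge6$. If $T\gg T^*\log n$, one of these three procedures, selected using only $n,T,d$ and $r$, is consistent. If $d\ge c\,n^{1/2+2/(r-2)}$, then $T\gg T^*$ suffices.*

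For $r\ge6$ there are therefore three regimes.

| Degree | $T^*$ | Procedure | Gap to Theorem 1 |
|---|---|---|---|
| $\log n\ll d\le\sqrt n$ | $d^2$ | Algorithm 2(a) | $\log n$ |
| $\sqrt n<d\ll n^{1/2+2/(r-2)}$ | $d\sqrt n$ | Algorithm 2(b) | $\log n$ |
| $d\ge c\,n^{1/2+2/(r-2)}$ | $n^{r/(r-2)}$ | Blockbuster | none |

The proofs rest on six lemmas. The first collects standard facts about the graph. Let $\mathcal D$ be the diagonal matrix of row sums of $\mathcal A$, and put
$$\mathcal W=\mathcal D^{-1/2}\mathcal A\mathcal D^{-1/2},\qquad\mathcal H=\alpha^2\mathcal D^{-1}\mathcal A\mathcal D^{-1},\qquad\nu=\sqrt{(\log n)/d}.$$

**Lemma 1.** *There is an event $\mathcal E$, determined by $(z,\mathcal G)$ and of probability tending to one, on which every community has at least $cn$ members and*
$$cd\le d_i,\mathcal D_{ii}\le Cd,\qquad\|A-\mathcal A\|\le C\sqrt d,$$
$$\|W-\mathcal W\|\le C\nu,\qquad\|\alpha^2W\circ W-\mathcal H\|\le C\nu/d.$$
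*On $\mathcal E$, the matrices $\mathcal W$ and $d\,\mathcal H$ have rank $k$, and their non-zero eigenvalues are at least $c$.*

For the lower bound we remove the expected graph from (2). On $\mathcal E$, define
$$\Omega=\big(I-\alpha D^{-1/2}(A-\mathcal A)D^{-1/2}\big)^{-1}.$$

**Lemma 2.** *On $\mathcal E$, we have $\|\Omega-I\|\le C/\sqrt d$, and $\Sigma-\Omega$ is positive semidefinite with diagonal entries at most $C/n$.*

Because its diagonal is so small, $\Sigma-\Omega$ can be assigned to an event of probability just above $n^{-r/(r-2)}$ without violating the moment bound. A shorter sample is then effectively drawn from $N(0,\Omega)$. The next lemma limits what such a sample reveals. Theorem 1 uses $a=1$, and Section 3 uses larger values.

**Lemma 3.** *There is $c_0>0$ with the following property. Let $1\le a\le c_0\sqrt d$, $\Omega_a=I+a(\Omega-I)$, and*
$$a^2T_0\ll d\min\{d,\sqrt n\}.$$
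*Suppose that on $\mathcal E$ the data are $T_0$ conditionally independent $N(0,\Omega_a)$ vectors. Then every randomised estimator satisfies* (3).

For the upper bounds, the usual analysis of spectral clustering (Lei and Rinaldo, 2015; BGL) gives the following.

**Lemma 4.** *Let $H_0$ be positive semidefinite with the same column space as $\operatorname{diag}(f)Z$, where $0<\max_if_i\le C\min_if_i$. Let $\lambda$ be its smallest non-zero eigenvalue. On $\mathcal E$, if $\|\widehat H-H_0\|\le\eta\lambda$, then Algorithm 1 has loss at most $C\eta^2$.*

When $d\ll n$, the rows of $\operatorname{off}(\Sigma)$ are dominated by the edges. Since $A\circ A=A$, squaring the entries reproduces the block structure.

**Lemma 5.** *On $\mathcal E$,*
$$\max_i\|(\operatorname{off}(\Sigma)-\alpha W)e_i\|\le C(\nu+\sqrt{\rho_n})/\sqrt d.\tag{4}$$
*Moreover, if $S$ is symmetric and $\max_i\|(S-\alpha W)e_i\|\le\eta/\sqrt d$ with $\eta\le1$, then $\|S\circ S-\mathcal H\|\le C(\eta+\nu)/d$.*

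Lemma 5 only requires accuracy row by row. It tolerates an error of order one in spectral norm, such as the loss of $\Sigma-\Omega$. It remains to control the sampling noise, and this is where six moments are used.

**Lemma 6.** *Let $1\le h\le n^2$ and $\Lambda=h\sqrt n/\log n$. Let $X\in\mathbb R^n$ be a random vector with $\Psi=\mathbb EXX'$, and suppose that*
$$\|X\|_\infty\le n^{1/4},\qquad\|X\|_4^4\le\Lambda,\qquad\max_i\mathbb EX_i^6\le C,\qquad\|\Psi\|\le C.$$
*Let $E_1,E_2$ be independent averages of $h$ i.i.d. copies of $XX'-\Psi$. Then*
$$\mathbb E\|E_1\circ E_2\|\le C\sqrt n\,(\log n)/h.$$

Up to the logarithm, this is the norm that $E_1\circ E_2$ would have if its entries were independent and of size $1/h$.

### 2.4 Discussion

Take $r=6$ and $d=n^{3/4}$, so that $T^*=n^{5/4}$. The scheme constructed for Theorem 1 is well defined whenever $T\ll n^{3/2}$. If also $T\gg n$, Lemma 2 and Gaussian covariance concentration give $\|\widehat\Sigma-I\|\to0$ in probability, so the spectrum shows no communities. At $T=n^{5/4}\log^2n$, the standard error of each sample covariance is also much larger than the covariance $1/d$ along an edge. Algorithm 2(b) is nevertheless consistent at that sample size.

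Theorem 1 does not contradict the remark of BGL, read with the boundedness hypothesis of the result they cite. It shows that this hypothesis cannot be replaced by moment bounds on the individual series. This is so even when their standardised $r$-th moments are arbitrarily close to the Gaussian value.

## 3 Extension to Fewer than Four Moments

When $r<4$, moving the fluctuations of the graph to a second rare event makes the problem harder still.

**Theorem 3.** *Let $2<r<4$ and $T\ll d^{\,r/(2r-4)}\min\{d,\sqrt n\}$. There is a scheme in $\mathcal P(r,m)$ under which every estimator satisfies* (3).

Since $r/(2r-4)>1$, formula (1) is not the sample complexity below four moments. We do not prove a matching upper bound in this range.

## 4 Conclusion

With $r\ge6$ bounded moments per series, the sample complexity of community detection in the model of Section 2.1 is $\min\{d^2,d\sqrt n,n^{r/(r-2)}\}$, up to a factor $\log n$. Blockbuster attains the optimal order for the densest graphs. At intermediate densities, squared covariances reveal the communities before the low-rank signal can be estimated. For $4\le r<6$ our bounds match, up to $\log n$, when $d\le\sqrt n$. Denser graphs in that range, the case $r<4$, and the necessity of the logarithm remain open.

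## A Proofs

Throughout, $n$ is sufficiently large. Note that $d\le Cn$.

*Proof of Lemma 1.* The community sizes are linear by the law of large numbers. As $B$ has a positive diagonal, this gives $cd\le\mathcal D_{ii}\le Cd$. Bernstein's inequality and a union bound give $\max_i|d_i/\mathcal D_{ii}-1|\le C\nu$ with probability tending to one. Theorem B.1 bounds $\|A-\mathcal A\|$, because $\mathcal A-\mathbb E[A\mid z]$ is diagonal with entries $O(\rho_n)$. The other two norm bounds follow from these facts, from $\|\mathcal A\|\le Cd$, and from $W\circ W=D^{-1}AD^{-1}$.

Both $\mathcal W$ and $d\,\mathcal H$ have the form $FBF'$, where the $k$ columns of $F$ have disjoint supports and norms in $[c,C]$. This proves the last claim. □

*Proof of Lemma 2.* Lemma 1 gives $\|\Omega^{-1}-I\|\le C/\sqrt d$, and the first claim follows. Write $\Omega^{-1}=\Sigma^{-1}+R$, where $R=\alpha D^{-1/2}\mathcal AD^{-1/2}$ is positive semidefinite with entries in $[0,C/n]$. Then
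$$0\preceq\Sigma-\Omega=\Sigma R\Sigma-\Sigma R\Omega R\Sigma\preceq\Sigma R\Sigma.$$
We have $W^p=D^{1/2}(D^{-1}A)^pD^{-1/2}$, and $D^{-1}A$ is a stochastic matrix. By (2), $\Sigma$ therefore has non-negative entries and row sums at most $C$. Hence $(\Sigma R\Sigma)_{ii}\le C/n$. □

*Proof of Lemma 3.* We reduce to one vertex, as in Zhang and Zhou (2016), and use a second-moment calculation of the kind found in Ingster, Tsybakov and Verzelen (2010). Consider vertex 1; all bounds are uniform in this choice. Let $\mathcal F$ consist of $z_2,\dots,z_n$ and the graph induced on $\{2,\dots,n\}$. It is independent of $z_1$.

*Step 1: isolating the edges of vertex 1.* Work on $\mathcal E$. Let $A_*,\mathcal A_*$ be the submatrices indexed by $\{2,\dots,n\}$, and let $D_*$ be the degree matrix of the induced graph. Define
$$K_*=I-\alpha D_*^{-1/2}(A_*-\mathcal A_*)D_*^{-1/2},\qquad M=K_*^{-1},\qquad M_a=I+a(M-I),$$
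$$w=(A_{1j}-\mathcal A_{1j})_{j\ge2},\qquad\beta=\alpha d_1^{-1/2}D_*^{-1/2}w.$$
The matrices $K_*,M,M_a$ are functions of $\mathcal F$. By Lemma 1, $\|w\|\le C\sqrt d$, and each of $\|K_*-I\|$, $\|M-I\|$ and $\|\beta\|$ is at most $C/\sqrt d$.

Let $J$ be diagonal with $J_{jj}=1-((D_*)_{jj}/d_j)^{1/2}$. Then $0\le J_{jj}\le CA_{1j}/d$, so $\|J\|_F\le C/\sqrt d$. The first diagonal entry of $\Omega^{-1}$ is $1+O(1/n)$, the rest of its first column is $-(I-J)\beta$, and its lower block is $I+(I-J)(K_*-I)(I-J)$. Thus
$$\left\|\Omega^{-1}-\begin{pmatrix}1&-\beta'\\-\beta&K_*\end{pmatrix}\right\|_F\le\frac Cd.$$
With $v=1-\beta'M\beta=1-O(1/d)$, the inverse of this block matrix is
$$\begin{pmatrix}1/v&\beta'M/v\\M\beta/v&M+M\beta\beta'M/v\end{pmatrix}.$$
This inverse and $\Omega$ have bounded spectral norms, and $\|M\beta\beta'M\|_F\le C/d$. It follows that
$$\|\Omega_a-\Omega^\flat\|_F\le\frac{Ca}{d},\qquad\text{where}\quad\Omega^\flat=\begin{pmatrix}1&a\beta'M\\aM\beta&M_a\end{pmatrix}.$$

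Choose $c_0$ so small that $\Omega_a$, $\Omega^\flat$ and $M_a$ have eigenvalues in $[1/2,2]$, and that $\gamma=aM_a^{-1/2}M\beta$ has norm at most $1/2$. The Kullback–Leibler divergence between samples of size $T_0$ from $N(0,\Omega_a)$ and $N(0,\Omega^\flat)$ is then at most $CT_0a^2/d^2\to0$. By Pinsker's inequality, we may assume that on $\mathcal E$ the data come from $N(0,\Omega^\flat)$.

*Step 2: averaging over those edges.* Let $Q_{\mathcal F}=N(0,\operatorname{diag}(1,M_a))^{\otimes T_0}$. Let
$$F=c\,d\,D_*^{-1/2}MM_a^{-1}MD_*^{-1/2},$$
with $c$ so small that $\|F\|\le1$. For values of $\mathcal F$ incompatible with $\mathcal E$, take $F=0$ and choose $Q_{\mathcal F}$ arbitrarily.

Condition on $(\mathcal F,z_1)$. The coordinates of $w$ are independent and centred, are bounded by one, and have variances at most $C\rho_n$. For $w$ such that $\mathcal E$ holds, let $L_w$ be the density of the data with respect to $Q_{\mathcal F}$.

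After whitening the last $n-1$ coordinates, one observation has covariance $I+N_\gamma$, where $N_\gamma=\begin{pmatrix}0&\gamma'\\\gamma&0\end{pmatrix}$. For two such values $w,\tilde w$, Gaussian integration gives
$$\mathbb E_{Q_{\mathcal F}}L_wL_{\tilde w}=\det(I-N_\gamma N_{\tilde\gamma})^{-T_0/2}=(1-\gamma'\tilde\gamma)^{-T_0}\le e^{2T_0|\gamma'\tilde\gamma|}\le e^{\tau|w'F\tilde w|},\tag{5}$$
where $\tau=Ca^2T_0/d^2$. By hypothesis,
$$\tau\to0\qquad\text{and}\qquad\chi:=\tau^2d^2/n\to0.$$

Let $\mathcal E_1=\mathcal E\cap\{\|Fw\|_\infty\le1/\tau\}$. Each coordinate of $Fw$ is a sum of independent centred variables bounded by one, with total variance at most $C\rho_n$. Since $\rho_n\tau=\sqrt{\chi/n}$, Lemma B.2 gives
$$\mathbb P(\|Fw\|_\infty>1/\tau)\le2n(C\rho_n\tau)^{1/\tau}\le2n^{1-1/(2\tau)}\to0.$$
Hence $p=\mathbb P(\mathcal E_1\mid\mathcal F,z_1)$ satisfies $\mathbb Ep\to1$.

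Fix $\tilde w$ for which $\mathcal E_1$ holds, and let $V=\tau w'F\tilde w$, with $w$ unrestricted. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $\|F\tilde w\|^2\le Cd$, we obtain
$$\mathbb E_we^{\pm V}\le e^{C\chi},\qquad\mathbb E_wV^2\le C\chi.$$
As $e^{|V|}\le e^V+e^{-V}-1+|V|$, this gives $\mathbb E_we^{|V|}\le1+C\sqrt\chi$.

Put $L=\mathbb E_w[1_{\mathcal E_1}L_w]$. Then $\mathbb E_{Q_{\mathcal F}}L=p$, and (5) yields
$$\mathbb E_{Q_{\mathcal F}}(L-1)^2\le2(1-p)+C\sqrt\chi.$$
The law of the data given $(\mathcal F,z_1)$ is $L\cdot Q_{\mathcal F}$ plus a measure of mass $1-p$. Its expected total variation distance from $Q_{\mathcal F}$ therefore tends to zero. Since $Q_{\mathcal F}$ does not depend on $z_1$, the joint law of $z_1$, $\mathcal F$ and the data is within $o(1)$ of a law under which $z_1$ is independent of the other two.

*Step 3: the loss.* Fix labels $s,u$ and let $U_i=1_{\hat z_i=s}(1_{z_i=u}-\pi_u)$. For $j\ne i$, the product $U_iU_j$ equals $1_{z_i=u}-\pi_u$ times a bounded function of the data, the other labels and the estimator's own randomness. Step 2, applied to vertex $i$, gives $\mathbb EU_iU_j=o(1)$ uniformly. Hence $n^{-1}\sum_iU_i\to0$ in $L^2$.

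Let $\hat\pi_s$ be the fraction of vertices with $\hat z_i=s$. For each of the $k!$ permutations $g$, the fraction of vertices with $z_i=g(\hat z_i)$ is
$$\sum_s\hat\pi_s\pi_{g(s)}+o_P(1)\le\max_s\pi_s+o_P(1).\qquad\square$$

*Proof of Theorem 1.* Hiding part of a moment on an unobserved event is a standard device; see, for example, Devroye *et al.* (2016). Put $\delta=(Tn^{r/(r-2)})^{-1/2}$. Since $T\ll n^{r/(r-2)}$,
$$T\delta\to0\qquad\text{and}\qquad\delta^{2/r-1}/n\to0.\tag{6}$$
Outside $\mathcal E$, let $Y\sim N(0,\Sigma)$. On $\mathcal E$, let
$$Y=G_0+\delta^{-1/2}\xi G_1,$$
where $G_0\sim N(0,\Omega)$, $G_1\sim N(0,\Sigma-\Omega)$ and $\xi\sim\operatorname{Bernoulli}(\delta)$ are independent. Lemma 2 shows that this is well defined, and the covariance matrix is $\Sigma$.

Given $\xi$, the variable $Y_i$ is centred Gaussian with variance at most $\Sigma_{ii}+C\xi/(n\delta)$. By Minkowski's inequality in $L^{r/2}$ and (6),
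$$\mathbb E|Y_i|^r\le m_r\big(\Sigma_{ii}+C\delta^{2/r-1}/n\big)^{r/2}=(m_r+o(1))\Sigma_{ii}^{r/2}.$$
The scheme thus belongs to $\mathcal P(r,m)$. On $\mathcal E$, with probability at least $1-T\delta$, the sample coincides with the $T$ copies of $G_0$. Lemma 3 with $a=1$ and $T_0=T$ completes the proof. □

*Proof of Lemma 4.* We may assume that $\eta$ is smaller than a constant of our choice. Normalising the columns of $\operatorname{diag}(f)Z$ gives a matrix $U$ with orthonormal columns, whose $i$-th row is $u_ie_{z_i}'$ with $u_i\ge c/\sqrt n$. By Lemma B.1, $\|\widehat UO-U\|_F\le C\eta$ for some orthogonal $O$. Let $\widehat X$ be the row-normalised version of $\widehat U$. The inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$, with $0/0=0$, gives $\|\widehat XO-Z\|_F\le C\eta\sqrt n$.

Let $\widehat C$ be the matrix of fitted $k$-means centroids. Since $ZO'$ is a competing fit, $\|\widehat CO-Z\|_F\le2\|\widehat XO-Z\|_F$. So for all but $C\eta^2n$ indices $i$, row $i$ of $\widehat CO$ lies in the open ball of radius $1/\sqrt2$ around $e_{z_i}$. Every community contains such an index. The $k$ balls are disjoint, so each contains exactly one centroid, and all these indices are classified correctly. □

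*Proof of Lemma 5.* By (2), $\operatorname{off}(\Sigma)-\alpha W=\alpha^2\operatorname{off}(\Sigma W^2)$. On $\mathcal E$ we have $\|We_i\|\le C/\sqrt d$ and $\|We_i\|_1\le C$, and the entries of $\mathcal W$ are at most $C/n$. Hence
$$\|W^2e_i\|\le\|W-\mathcal W\|\,\|We_i\|+\|\mathcal WWe_i\|\le C\nu/\sqrt d+C/\sqrt n,$$
which proves (4).

The symmetric matrix $S\circ S-\alpha^2W\circ W$ equals $(S-\alpha W)\circ(S+\alpha W)$. By the Cauchy–Schwarz inequality its absolute row sums are at most $C\eta/d$, and therefore so is its spectral norm. Now apply Lemma 1. □

*Proof of Lemma 6.* Denote the two samples by $X_s$ and $\tilde X_t$, and put $u_{st}=X_s\circ\tilde X_t$ and $H_{st}=u_{st}u_{st}'$. By the Cauchy–Schwarz inequality, $\|u_{st}\|^2\le\Lambda$. For a fixed vector $y$ with $\|y\|_\infty\le n^{1/4}$,
$$\|\mathbb E(X\circ y)(X\circ y)'\|=\|\operatorname{diag}(y)\Psi\operatorname{diag}(y)\|\le C\sqrt n.\tag{7}$$
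Symmetrising each sample in turn, with independent random signs, gives
$$\mathbb E\|E_1\circ E_2\|\le4h^{-2}\,\mathbb E\Big\|\sum_{s,t}\varepsilon_s\tilde\varepsilon_tH_{st}\Big\|.$$

*Step 1: the signs.* We iterate the matrix Khintchine inequality, following Haagerup and Pisier (1993) and Minsker and Wei (2019). Let $V_t$ be the $nh\times n$ matrix that stacks $H_{1t},\dots,H_{ht}$. Apply Theorem B.2(a) to the signs $\varepsilon_s$, and then to $\sum_t\tilde\varepsilon_tV_t$. Since $h\le n^2$, we get
$$\mathbb E_{\varepsilon,\tilde\varepsilon}\Big\|\sum_{s,t}\varepsilon_s\tilde\varepsilon_tH_{st}\Big\|\le C\log n\,\Big(\Big\|\sum_{s,t}H_{st}^2\Big\|^{1/2}+\|\mathbf H\|\Big),\tag{8}$$
where $\mathbf H$ is the $nh\times nh$ matrix with blocks $H_{st}$. It suffices to show that both terms in the parentheses have expectation at most $Ch\sqrt n$.

*Step 2: the block matrix.* Put
$$R=\max\Big\{\max_s\Big\|\sum_tH_{st}\Big\|,\ \max_t\Big\|\sum_sH_{st}\Big\|\Big\}.$$
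For unit vectors $(p_s)$ and $(q_t)$ in $\mathbb R^{nh}$, the Cauchy–Schwarz inequality gives $|\sum_{s,t}(p_s'u_{st})(u_{st}'q_t)|\le R$. Thus $\|\mathbf H\|\le R$.

The first maximum in $R$ is the norm of $\sum_t\operatorname{diag}(H_{1t},\dots,H_{ht})$. Given the first sample, these summands are independent, positive semidefinite and of norm at most $\Lambda$. The second maximum is treated in the same way. Theorem B.2(b) and (7) give
$$\mathbb ER\le Ch\sqrt n+C\Lambda\log n\le Ch\sqrt n.\tag{9}$$

*Step 3: the sum of squares.* Define $\Gamma(y)=\mathbb E\big[\|X\circ y\|^2(X\circ y)(X\circ y)'\big]$. By (7), $\|\Gamma(\tilde X)\|\le C\Lambda\sqrt n$. For a unit vector $v$, the bound $2\|X\circ\tilde X\|^2\le\|X\|_4^4+\|\tilde X\|_4^4$ and symmetry give
$$v'\,\mathbb E\Gamma(\tilde X)\,v\le\mathbb E\big[\|X\|_4^4\,((v\circ X)'\tilde X)^2\big]\le\|\Psi\|\sum_{i,j}v_i^2\,\mathbb EX_i^2X_j^4\le Cn.$$
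The last step uses the sixth moments. By Theorem B.2(b),
$$\mathbb E\Big\|\sum_t\Gamma(\tilde X_t)\Big\|\le Chn+C\Lambda\sqrt n\log n\le Chn.$$
Given the second sample, the matrices $\sum_tH_{st}^2$, $s=1,\dots,h$, are independent and positive semidefinite. They have mean $\sum_t\Gamma(\tilde X_t)$ and norm at most $\Lambda R$. Theorem B.2(b) and (9) now yield
$$\mathbb E\Big\|\sum_{s,t}H_{st}^2\Big\|\le Ch^2n+C\Lambda(\log n)\,\mathbb ER\le Ch^2n.$$
Combining this with Jensen's inequality, (8) and (9) proves the lemma. □

*Proof of Theorem 2.* Condition on $(z,\mathcal G)$ in $\mathcal E$. Then $\max_i\mathbb E|Y_i|^r\le C$.

*Part (i).* We apply the argument of Rudelson (1999) separately at each scale of $\|Y\|$, which avoids a logarithm. Put $\Delta=\mathbb E\|\widehat\Sigma-\Sigma\|<\infty$ and $\zeta=n^{r/2}T^{1-r/2}\to0$. Let
$$I_j=\{t:2^{-j-1}T<\|Y^{(t)}\|^2\le2^{-j}T\},\qquad j\ge1.$$
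Since $\mathbb E\|Y\|^r\le Cn^{r/2}$, we have
$$\mathbb E|I_j|\le C\zeta2^{jr/2},\qquad\mathbb E\big[\|Y\|^21_{\|Y\|^2>2^{-j}T}\big]\le C\zeta2^{j(r/2-1)}.$$

The vectors indexed by $I_j$ span a space of dimension at most $|I_j|$. Theorem B.2(a), applied in that space, gives
$$\mathbb E_\varepsilon\Big\|\frac1T\sum_{t\in I_j}\varepsilon_tY^{(t)}Y^{(t)\prime}\Big\|\le C\big(2^{-j}\log(2+|I_j|)\,\|\widehat\Sigma\|\big)^{1/2}.$$
By the Cauchy–Schwarz and Jensen inequalities, the right side has expectation at most $C(j2^{-j})^{1/2}(1+\Delta)$. Symmetrisation therefore gives, for every fixed $j_0\ge1$,
$$\Delta\le C\zeta2^{j_0(r/2-1)}+C(1+\Delta)\sum_{j\ge j_0}(j2^{-j})^{1/2}.$$
Letting $n\to\infty$ and then $j_0\to\infty$ shows that $\Delta\to0$.

Put $H_0=(I-\alpha\mathcal W)^{-1}-I$. Since $0\preceq\mathcal W\preceq I$, this matrix has the column space of $\mathcal W$, and its non-zero eigenvalues are at least $c$. Lemma 1 gives $\|\Sigma-I-H_0\|\le C\nu$. Apply Lemma 4 to $\widehat\Sigma-I$, which has the same leading eigenvectors as $\widehat\Sigma$.

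*Clipping bias.* For the other two parts, let $\bar Y=\psi_b(Y)$. For $2<p\le r$, Hölder's inequality gives
$$|\mathbb E\bar Y_i\bar Y_j-\Sigma_{ij}|\le\mathbb E\big[|Y_iY_j|(1_{|Y_i|>b}+1_{|Y_j|>b})\big]\le Cb^{2-p}.\tag{10}$$

*Part (ii).* This is a thresholding argument in the manner of Bickel and Levina (2008). The products $\bar Y_i\bar Y_j$ have variance at most $C$ and are bounded by $\sqrt{T/\log n}$. By Bernstein's inequality and (10) with $p=4$, with probability tending to one,
$$\max_{i,j}|\widehat\Psi_{ij}-\Sigma_{ij}|\le C\sqrt{(\log n)/T}\le t_0/2.$$
On this event, for $i\ne j$, both $|S_{ij}|\le2|\Sigma_{ij}|$ and $|S_{ij}-\Sigma_{ij}|\le2t_0$ hold. Using the first bound on non-edges and the second on edges, we find
$$|S_{ij}-\alpha W_{ij}|\le2|\Sigma_{ij}-\alpha W_{ij}|+2t_0A_{ij}.$$
By (4), the second part of Lemma 5 applies with $\eta=C(\nu+\sqrt{\rho_n}+dt_0)\to0$. Lemma 4 with $H_0=\mathcal H$ gives consistency.

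*Part (iii).* Put $x=d\sqrt n(\log n)/h=nd/\Lambda\to0$. Let $X$ be an observation processed as in Algorithm 2(b), and put $\Psi=\mathbb EXX'$, $\bar\Psi=\mathbb E\bar Y\bar Y'$ and $S=\operatorname{off}(\Psi)$.

By (10) with $p=6$, the entries of $\bar\Psi-\Sigma$ are $O(1/n)$. Its rows thus have norm $O(n^{-1/2})$, and $\|\bar\Psi\|\le C$. The matrix $P=\bar\Psi-\Psi$ satisfies $0\preceq P\preceq\bar\Psi$, so $\|\Psi\|\le C$ and
$$\|Pe_i\|^2\le\|P\|P_{ii}\le C\,\mathbb E\big[\bar Y_i^2\|\bar Y\|_4^4\big]/\Lambda\le Cn/\Lambda=Cx/d.$$
Together with Lemma 5, these bounds give
$$\|S\circ S-\mathcal H\|\le C(\nu+\sqrt{\rho_n}+\sqrt x)/d,\qquad\max_i\|Se_i\|^2\le C/d,\qquad\|S\|\le C.\tag{11}$$

With $E_l=\widehat\Psi_l-\Psi$, we have
$$\widehat H=S\circ S+S\circ E_1+S\circ E_2+\operatorname{off}(E_1\circ E_2).$$
Deleting the diagonal at most doubles the spectral norm. By Lemma 6, the last term has expected norm at most $Cx/d$.

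Each $S\circ E_l$ is a masked covariance error in the sense of Chen, Gittens and Tropp (2012). It is a centred average of $h$ copies of $N=\operatorname{diag}(X)S\operatorname{diag}(X)$. We have $\|N\|\le C\sqrt n$ and, for a unit vector $v$,
$$v'\,\mathbb EN^2\,v=\sum_j\mathbb E\Big[X_j^2\Big(\sum_iS_{ji}v_iX_i\Big)^2\Big]\le\sqrt n\,\|\Psi\|\sum_{i,j}S_{ji}^2v_i^2\le C\sqrt n/d.$$
Theorem B.2(c) gives $\mathbb E\|S\circ E_l\|\le C(\sqrt x+x)/d$. With (11) and Markov's inequality, we conclude that
$$d\,\|\widehat H-\mathcal H\|=O_P(\sqrt x+\nu+\sqrt{\rho_n}).$$
Lemma 4 with $H_0=\mathcal H$ gives the stated rate. □

*Proof of Corollary 1.* If $T\ge n^{r/(r-2)}\log n$, use Blockbuster. Otherwise $T\le n^2$ and $T^*\ll n^{r/(r-2)}\le n^{3/2}$. It follows that $T^*=d\min\{d,\sqrt n\}$ and $d\ll n$. Use Algorithm 2(a) if $d\le\sqrt n$, and Algorithm 2(b) if not. Finally, if $d\ge c\,n^{1/2+2/(r-2)}$, then $T^*$ is of order $n^{r/(r-2)}$, and Theorem 2(i) applies whenever $T\gg T^*$. □

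*Proof of Theorem 3.* Let $\mu=\min\{d,\sqrt n\}$ and $\omega=d^{\,r/(2r-4)}\mu/T\to\infty$. We have $T\ll n^{(r-1)/(r-2)}$, so $\delta$, $\xi$ and $G_1$ can be chosen as in the proof of Theorem 1, and (6) holds. Put
$$a=c_0\sqrt d,\qquad\delta_1=\min\{\omega^{1/3},\log d\}\,a^{-r/(r-2)}\to0.$$
Outside $\mathcal E$, let $Y\sim N(0,\Sigma)$. On $\mathcal E$, let
$$Y=(1-1/a)^{1/2}G_2+(a\delta_1)^{-1/2}\xi_1G_3+\delta^{-1/2}\xi G_1,$$
where $G_2\sim N(0,I)$, $G_3\sim N(0,\Omega_a)$, $\xi_1\sim\operatorname{Bernoulli}(\delta_1)$, and all five variables are independent. The covariance matrix is $(1-1/a)I+\Omega_a/a+\Sigma-\Omega=\Sigma$.

Given $(\xi,\xi_1)$, the variable $Y_i$ is centred Gaussian. Its conditional variance has $L^{r/2}$ norm at most
$$1+2\delta_1^{2/r-1}/a+C\delta^{2/r-1}/n=1+o(1).$$
Since $\Sigma_{ii}\ge1$, the scheme belongs to $\mathcal P(r,m)$.

Let $T_0=\lceil\omega^{-1/3}\mu\rceil$. We have $T\delta\to0$ and $T\delta_1\le C\omega^{-2/3}\mu\ll T_0$. Hence, with probability tending to one, no observation has $\xi=1$ and at most $T_0$ have $\xi_1=1$. Up to an event of vanishing probability, the sample can therefore be simulated from $T_0$ copies of $G_3$ and randomness independent of $(z,\mathcal G)$. As $a^2T_0\ll d\mu$, Lemma 3 applies. □

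## B Technical Tools

**Theorem B.1** (Lei and Rinaldo, 2015, Theorem 5.2). *Let $A$ be the adjacency matrix of a graph on $n$ vertices with independent edges of probabilities at most $\bar d/n$, where $\bar d\ge\log n$. Then $\|A-\mathbb EA\|\le C\sqrt{\bar d}$ with probability at least $1-1/n$, for an absolute constant $C$.*

**Theorem B.2** (Tropp, 2015, Theorem I and Sections 4 and 5). *Let $M_t$ be finitely many matrices of a common size, with both dimensions at most $p$. The following hold with an absolute constant $C$.*

(a) *If the $M_t$ are fixed and the $\varepsilon_t$ are independent random signs, then*
$$\mathbb E\Big\|\sum_t\varepsilon_tM_t\Big\|\le C\sqrt{\log(2p)}\,\max\Big\{\Big\|\sum_tM_tM_t'\Big\|,\Big\|\sum_tM_t'M_t\Big\|\Big\}^{1/2}.$$

(b) *If the $M_t$ are independent and positive semidefinite, then*
$$\mathbb E\Big\|\sum_tM_t\Big\|\le2\Big\|\sum_t\mathbb EM_t\Big\|+C\log(2p)\,\mathbb E\max_t\|M_t\|.$$

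(c) *If the $M_t$ are independent and symmetric with $\|M_t\|\le L$, then*
$$\mathbb E\Big\|\sum_t(M_t-\mathbb EM_t)\Big\|\le C\Big(\log(2p)\Big\|\sum_t\mathbb EM_t^2\Big\|\Big)^{1/2}+CL\log(2p).$$

**Lemma B.1** (Davis–Kahan; Yu, Wang and Samworth, 2015, Theorem 2). *Let $H_0$ be positive semidefinite of rank $k$, with smallest non-zero eigenvalue $\lambda$, and let $\widehat H$ be symmetric. Let $U$ and $\widehat U$ be orthonormal bases of their leading $k$-dimensional eigenspaces. There is an orthogonal matrix $O$ with $\|\widehat UO-U\|_F\le2^{3/2}\sqrt k\,\|\widehat H-H_0\|/\lambda$.*

**Lemma B.2** (Bennett's inequality). *Let $V$ be a sum of independent centred variables, each bounded by one in absolute value, with total variance at most $v$. Then $\mathbb P(|V|>x)\le2(ev/x)^x$ for all $x>0$.*
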